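# Private Counting Queries on Approximate Shortest Paths by Depth-First Numbering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a public weighted graph on $n$ vertices whose edges carry private attributes, and suppose that $G$ has a $t$-collective tree spanner with $\eta_t$ trees. Campbell and Zhu showed that attribute sums along $t$-approximate shortest paths, one path for each pair of vertices, can be released with error $\widetilde O(\eta_t/\varepsilon)$ under $\varepsilon$-DP and $\widetilde O(\sqrt{\eta_t}/\varepsilon)$ under $(\varepsilon,\delta)$-DP, for $\varepsilon\le 1$. We give a shorter proof of both theorems. Number the vertices of each tree in depth-first order, and release one noisy difference of two root-to-vertex sums for each non-root vertex. Which two sums are subtracted depends only on the binary digits of the vertex's number. The proof uses no centroid or heavy-path decomposition, no recursion on subtrees, and no composition theorem. The resulting bounds have explicit constants and are smaller than the original ones by a factor of $\sqrt{\log n}$.

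## 1 Introduction

Differential privacy (DP) limits how much the output distribution of an algorithm may depend on one person's data. In the *counting query* problem on graphs [8], the data is a function $f$ on the edges of a public weighted graph, and the task is to publish the sums of $f$ along prescribed paths. If these are the exact shortest paths between all pairs, then additive error $\widetilde\Omega(n^{1/4})$ is unavoidable in the worst case for small constant privacy parameters [5].

Campbell and Zhu [6] avoid this bound by allowing longer paths. They route every pair inside one of a few spanning trees, which together form a *collective tree spanner*, and answer the queries tree by tree. Most of their proof concerns a single tree. Following Sealfon [17], they split the tree at a centroid, release the sums leading to the pieces, and recurse. An induction counts the noisy terms in each answer, and composition combines the trees. For $(\varepsilon,\delta)$-DP they import a second tree algorithm from [8] and apply advanced composition.

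This note shows that the tree need not be split. The decomposition serves to write every path from the root as a concatenation of a few released paths. If one releases *differences* of root-to-vertex sums instead, any chain of vertices telescopes, whether or not it follows a path in the tree. The same chains can then be used for every tree. Privacy needs just one fact about the tree: in depth-first order, the vertices below an edge are consecutive.

### 1.1 Our Results

Throughout, $G$ is connected and undirected, $n\ge2$, and $L=\lceil\log_2 n\rceil$. Accuracy always refers to all pairs of vertices simultaneously.

**Theorem 1.** *Suppose $G$ has a $t$-collective tree spanner with $\eta_t$ trees, and let $\varepsilon\in(0,1]$ and $\gamma\in(0,1/2]$. Some $\varepsilon$-DP algorithm estimates, for every pair of vertices, the counting query on a $t$-approximate shortest path between them. With probability at least $1-\gamma$, all its errors are at most*
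$$48\,\eta_t\,L\,\ln(2n/\gamma)/\varepsilon .$$

**Theorem 2.** *Under the same hypotheses, and for $\delta\in(0,1]$, some $(\varepsilon,\delta)$-DP algorithm estimates the same queries. With probability at least $1-\gamma$, all its errors are at most*
$$16\,L\sqrt{\eta_t\,\ln(2/\delta)\,\ln(2n/\gamma)}\,/\varepsilon .$$

These imply Theorems 1 and 2 of [6], with $\log^{2.5}n$ lowered to $\log^2 n$ and $\log^2 n$ lowered to $\log^{1.5}n$. Appendix B gives the comparison, including how the bound of [6] must be read when $\delta$ is near 1. The saving comes from tighter tail estimates, which could also be applied to the earlier algorithms. Our contribution is the simpler construction and proof.

Abraham et al. [1] proved that, for every integer $k\ge1$, every connected weighted graph has an $O(k\log\log n)$-collective tree spanner with $O(kn^{1/k})$ trees. Substituting this, as in [6], gives the following.

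**Corollary 1.** *For every integer $k\ge1$ and $\varepsilon,\delta,\gamma$ as above, counting queries on $O(k\log\log n)$-approximate shortest paths can be released for all pairs. With probability at least $1-\gamma$, the error is $O(kn^{1/k}\log n\,\log(n/\gamma)/\varepsilon)$ under $\varepsilon$-DP and $O\big(\log n\sqrt{kn^{1/k}\log(2/\delta)\log(n/\gamma)}/\varepsilon\big)$ under $(\varepsilon,\delta)$-DP.*

### 1.2 Related Work

**Private Sums on Paths.** The closest earlier result is Sealfon's centroid algorithm for distances in a tree [17, Theorems 4.1 and 4.2]. Deng et al. [8] adapted it to counting queries with Gaussian noise, and their bound has the same order as Theorem 2 when $\eta_t=1$. Fan and Li [12] gave a different tree algorithm. It runs a prefix-sum mechanism on each path of a heavy-path decomposition and treats the light edges separately. Heavy paths are also used for private counts on trees in [4]. For exact shortest paths in general graphs, see [2, 5, 8].

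We keep two steps from this literature. The use of collective tree spanners is due to Campbell and Zhu [6]. The passage from root-to-vertex sums to all pairs through lowest common ancestors is as in Sealfon [17].

**Prefix Sums and Depth-First Order.** On a path rooted at one end, our algorithm is the binary mechanism of Dwork et al. [10] and Chan, Shi and Song [7], indexed as in Fenwick's data structure [13]. Turning subtrees into intervals by a traversal is classical, as in the Euler tour technique of Tarjan and Vishkin [18]. Combining such a traversal with a Fenwick tree to maintain root-to-vertex sums is folklore in data structures. Our observation is that this combination has low sensitivity, and so can replace the decompositions above. We do not know of an earlier use of it for private path sums. The properties we need are proved below.

## 2 Preliminaries

The graph $G=(V,E,\mathbf w)$ is public, and the attribute function $f:E\to\mathbb R^+$ is private. We write $d_H$ for the distance under $\mathbf w$ in a subgraph $H$.

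**Definition 1.** A family $\mathbf T$ of spanning trees of $G$ is a *$t$-collective tree spanner* if each pair $u,v$ has a tree $\mathcal T_{uv}\in\mathbf T$ with $d_{\mathcal T_{uv}}(u,v)\le t\,d_G(u,v)$.

We fix $\mathbf T$, with $|\mathbf T|=\eta_t$, and the choices $\mathcal T_{uv}$ using public data only. The *counting query* $\omega(u,v)$ is the sum of $f$ over the $u$–$v$ path in $\mathcal T_{uv}$. By definition, this is a $t$-approximate shortest path.

**Definition 2.** Attribute functions $f,f'$ are *neighbors* if $\|f-f'\|_1\le1$. The *$\ell_p$ sensitivity* of a vector-valued map $F$ is the supremum of $\|F(f)-F(f')\|_p$ over neighbors.

**Definition 3.** An algorithm $\mathcal M$ is *$(\varepsilon,\delta)$-DP* if $\mathbb P[\mathcal M(f)\in S]\le e^\varepsilon\,\mathbb P[\mathcal M(f')\in S]+\delta$ for all neighbors $f,f'$ and all events $S$. It is *$\varepsilon$-DP* if this holds with $\delta=0$.

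Anything computed from a private output and public data inherits the same guarantee. Beyond this, we use only the two basic noise mechanisms.

**Lemma 1 (Laplace Mechanism [9]).** *If $F$ has $\ell_1$ sensitivity at most $\Delta$, then adding independent $\mathrm{Lap}(\Delta/\varepsilon)$ noise to its coordinates is $\varepsilon$-DP.*

**Lemma 2 (Gaussian Mechanism [11]).** *Let $\varepsilon,\delta\in(0,1]$. If $F$ has $\ell_2$ sensitivity at most $\Delta$, then adding independent $N(0,\sigma^2)$ noise to its coordinates, with $\sigma=\Delta\sqrt{2\ln(2/\delta)}/\varepsilon$, is $(\varepsilon,\delta)$-DP.*

Lemma 2 is usually quoted for $\varepsilon<1$. Appendix A recalls why it holds on the range stated here.

## 3 DP Counting Queries on Approximate Shortest Paths

Consider one tree $\mathcal T\in\mathbf T$. Root it anywhere, and number its vertices $0,1,\dots,n-1$ in the order in which a depth-first search first visits them. Let $s(i)$ be the sum of $f$ on the path from the root to vertex $i$, so $s(0)=0$. For $1\le i<n$, let $i^-$ be $i$ with its lowest binary 1 changed to 0, and put
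$$q(i)=s(i)-s(i^-).$$
For example, $s(13)=q(13)+q(12)+q(8)$, wherever the vertices $13$, $12$ and $8$ lie in the tree.

**Lemma 3.**

1. *Each $s(i)$ is a sum of at most $L$ values $q(j)$, over distinct indices $j$ that depend only on $i$.*
2. *Each $f(e)$ occurs in at most $2L$ of the linear forms $q(i)$, always with coefficient $\pm1$.*

*Proof.* (1) The sum $q(i)+q(i^-)+q(i^{--})+\cdots$, stopped when the index reaches 0, telescopes to $s(i)$. It has one term for each binary 1 of $i$, and $i<2^L$.

(2) An edge outside $\mathcal T$ does not occur at all. For an edge $e$ of $\mathcal T$, the vertices below $e$ have consecutive numbers $a,\dots,c-1$. The coefficient of $f(e)$ in $s(i)$ is therefore $\mathbf 1[a\le i]-\mathbf 1[c\le i]$, and its coefficient in $q(i)$ is
$$\mathbf 1[\,i^-<a\le i\,]-\mathbf 1[\,i^-<c\le i\,].$$
Each interval $(i^-,i]$ has length $2^h$ for some $0\le h<L$. Those of length $2^h$ end at distinct multiples of $2^h$, so they are disjoint. Hence each of $a$ and $c$ lies in at most $L$ intervals. □

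**The Algorithm.**

1. For every tree in $\mathbf T$ and every $1\le i<n$, release $\tilde q(i)=q(i)+\text{noise}$, with all noise terms independent.
2. In each tree, set $\tilde s(0)=0$ and $\tilde s(i)=\tilde s(i^-)+\tilde q(i)$.
3. For each pair $u,v$, work in $\mathcal T_{uv}$ and let $z$ be their lowest common ancestor. Output
$$\tilde\omega(u,v)=\tilde s(u)+\tilde s(v)-2\tilde s(z).$$

Only Step 1 reads $f$. Before noise is added, it computes a vector $Af$ for a public matrix $A$. By Lemma 3(2), each column $A_e$ has at most $2\eta_tL$ nonzero entries, all $\pm1$. So for neighbors $f,f'$ and $p\in\{1,2\}$,
$$\|Af-Af'\|_p\le\sum_{e\in E}|f(e)-f'(e)|\,\|A_e\|_p\le(2\eta_tL)^{1/p}.\tag{1}$$

By Lemma 3(1), each error $X=\tilde s(i)-s(i)$ is a sum of at most $L$ independent noise terms. Step 3 reads at most $3\binom n2<2n^2$ values $\tilde s(i)$, and $\omega(u,v)=s(u)+s(v)-2s(z)$. A union bound therefore gives, for any $x$,
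$$\mathbb P[|X|>x]\le\frac{\gamma}{2n^2}\ \text{ for every such }X\quad\Longrightarrow\quad\mathbb P\Big[\max_{u,v}|\tilde\omega(u,v)-\omega(u,v)|>4x\Big]\le\gamma.\tag{2}$$

It remains to choose the noise.

*Proof (of **Theorem 1**).* Use $\mathrm{Lap}(b)$ noise with $b=2\eta_tL/\varepsilon$. The algorithm is $\varepsilon$-DP by (1) and Lemma 1.

A variable $Z\sim\mathrm{Lap}(b)$ has $\mathbb E\,e^{Z/(2b)}=4/3$, so $\mathbb E\,e^{X/(2b)}\le(4/3)^L<2n$. By symmetry and Markov's inequality,
$$\mathbb P[|X|>x]\le4n\,e^{-x/(2b)}.$$
For $x=6b\ln(2n/\gamma)$, the right side equals $\gamma^3/(2n^2)$. Thus (2) applies, with $4x=48\,\eta_tL\ln(2n/\gamma)/\varepsilon$. □

Theorem 2 follows from (1) and (2) with Gaussian noise. The calculation is in Appendix A.

**Runtime Analysis.** One depth-first search computes the numbering and all the $s(i)$ of a tree. Given $\mathbf T$, Steps 1 and 2 thus take $O(\eta_tn)$ arithmetic operations and noise samples, compared with the $O(\eta_tn\log n)$ bound in [6]. Once $\mathcal T_{uv}$ is known, a query needs three lookups and one lowest common ancestor. The latter takes constant time after linear preprocessing of each tree [14].

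## 4 Conclusion and Future Work

Both theorems of [6] follow from adding noise once to an explicit vector of length $\eta_t(n-1)$. The whole combinatorial content is Lemma 3.

For a single tree, the dependence on $n$ cannot be improved in general. On a path, the queries include all prefix sums. For fixed $\varepsilon\le1$, these require expected maximum error $\Omega(\log^2n)$ under $\varepsilon$-DP, and $\Omega(\log^{3/2}n)$ under $(\varepsilon,\delta)$-DP with fixed $\delta\le1/4$ ([15, Theorem 1]; see also [3]). Our algorithms do not depend on $\gamma$, so integrating their tail bounds gives the same orders.

We do not address the optimal tradeoff between stretch and error, which is raised in [6]. Inequality (1) suggests one direction. It remains valid with $\eta_t$ replaced by the largest number of trees that share an edge, so it would suffice to construct spanners for which that number is small.

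## A Proof of Theorem 2

*Proof.* Use $N(0,\sigma^2)$ noise with $\sigma=2\sqrt{\eta_tL\ln(2/\delta)}/\varepsilon$. The algorithm is $(\varepsilon,\delta)$-DP by (1) and Lemma 2.

Each $X$ is a centered Gaussian of variance at most $L\sigma^2$, so
$$\mathbb P[|X|>x]\le2e^{-x^2/(2L\sigma^2)}.$$
For $x=2\sigma\sqrt{L\ln(2n/\gamma)}$, the right side equals $\gamma^2/(2n^2)$. Thus (2) applies, with $4x=16L\sqrt{\eta_t\ln(2/\delta)\ln(2n/\gamma)}/\varepsilon$. □

*Remark (the range of Lemma 2).* The standard calculation, given for instance in [16, Section 2], covers all $\varepsilon,\delta\in(0,1]$. Take neighbors with $F(f)\ne F(f')$, and put
$$\rho=\frac{\|F(f)-F(f')\|_2^2}{2\sigma^2}\le\frac{\varepsilon^2}{4\ln(2/\delta)}<\varepsilon.$$
On input $f$, the log-ratio of the two output densities has law $N(\rho,2\rho)$. It exceeds $\varepsilon$ with probability at most
$$e^{-(\varepsilon-\rho)^2/(4\rho)}\le e^{\varepsilon/2-\varepsilon^2/(4\rho)}\le e^{1/2}\delta/2\le\delta,$$
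which gives $(\varepsilon,\delta)$-DP.

## B Comparison with the Original Bounds

For $\varepsilon,\delta\in(0,1]$ and $\gamma\in(0,1/2]$, the bounds stated in [6] are
$$O\big(\eta_t\log^{2.5}n\,\log(1/\gamma)/\varepsilon\big)\qquad\text{and}\qquad O\big(\sqrt{\eta_t}\,\log^2n\,\log(1/\delta)\sqrt{\log(1/\gamma)}/\varepsilon\big).$$
Theorems 1 and 2 imply these with a factor $\sqrt{\log n}$ to spare, because
$$L\le2\log_2n,\qquad\ln(2n/\gamma)\le3\log_2n\,\log_2(1/\gamma),\qquad\sqrt{\ln(2/\delta)}\le2\max\{1,\log_2(1/\delta)\}.$$

Here we read $\log(1/\delta)$ as $\max\{1,\log_2(1/\delta)\}$, which changes nothing for $\delta\le1/2$. Some such convention is necessary, since the literal bound is false as $\delta\to1$. To see this, take a single edge, $\varepsilon=1$ and $\gamma=(1-\delta)/4$. The literal bound tends to 0 as $\delta\to1$. But error below $1/2$ on the neighboring inputs $f=1$ and $f=2$ would force $1-\gamma\le e\gamma+\delta$. This says $4\le1+e$, a contradiction.
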